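# Sharp Regret Bounds for Stable Approximate Risk Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a batch algorithm that is online stable at rate $\gamma_n$ and minimizes the empirical risk of every sample up to $\Delta_n$. Ross and Bagnell (2011) proved no-regret guarantees when one of these rates is $o(1/n)$, and conjectured that any vanishing rates suffice. We settle the conjecture by finding the exact boundary: the two rates force online learnability if and only if $\liminf_n n\gamma_n\Delta_n=0$. The starting point is that stability implies a one-sided quadratic growth inequality. For $\gamma_n=n^{-a}$ and $\Delta_n=n^{-b}$ we determine the worst-case minimax regret up to constants, and attain it by a black-box reduction, **Replicated Leader**. When $a=b\in(1/2,1)$ this regret is $\Theta(T^{2-2a})$, and at $a=b=1/2$ it is linear. We also show that fast high probability excess risk bounds for uniformly stable algorithms need no Bernstein condition.

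## 1. Introduction

In the general learning setting, a problem is learnable from i.i.d. data exactly when it has a stable algorithm that approximately minimizes the empirical risk (Shalev-Shwartz et al. 2010). Ross and Bagnell (2011) asked whether these two properties also protect against adversarial data. They proved that they do for regularized empirical risk minimizers. For general approximate minimizers their argument needs an $o(1/n)$ rate. They conjectured that this requirement is an artefact, and that every online stable approximate minimizer has no regret. This leaves the following problem:

*Which rates of stability and optimization error guarantee online learnability, and with what regret?*

Our answer starts from an idea of Kang et al. (2022). To analyze private algorithms, they derive stability from the growth of the empirical risk. If the loss is $G$-Lipschitz and the empirical risk grows quadratically with modulus $\mu$ around its minimizer, then $\Delta$-approximate minimizers on adjacent datasets differ in loss by $\mathcal O\big(G\sqrt{\Delta/\mu}+G^2/(\mu n)\big)$. With $\gamma=G^2/(\mu n)$, this estimate reads
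$$\mathcal O\big(\sqrt{n\gamma\Delta}+\gamma\big),$$
in which the geometry no longer appears. We run their implication backwards. Stability itself produces a growth inequality, and $\sqrt{n\gamma\Delta}$ turns out to govern the regret per round.

The contributions are as follows.

1. An online stable approximate minimizer has no regret whenever $n\gamma_n\Delta_n\to0$. Symmetry and convexity are not needed.
2. Running it on a replicated history can reduce the regret by a polynomial factor.
3. For polynomial rates, no online learner can do better in the worst case. For arbitrary rates, $\liminf_n n\gamma_n\Delta_n=0$ is the exact condition that forces online learnability. Thus the $o(1/n)$ requirement is an artefact, but the conjecture is false.
4. The Bernstein condition, the other structural assumption of Kang et al., can be removed from the stability-based excess risk bound.

Section 2 reviews earlier work, Section 3 gives definitions, Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs.

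**Table 1: Regret bounds for problems with a stable approximate minimizer.** Sums run up to the horizon $T$, and $\psi$ is defined in (3).

| | Further assumptions | Online learner | Regret | Type |
|---|---|---|---|---|
| Ross and Bagnell | none | $A$ itself | $\mathcal O(\sum(\gamma_n+n\Delta_n))$ | Upper |
| Ross and Bagnell | symmetric, replace-one stable | $A$ itself | $\mathcal O(T\Delta_T+\sum n\gamma_n)$ | Upper |
| Theorem 1 | none | $A$ itself | $\mathcal O(1+\sum(\sqrt{n\gamma_n\Delta_n}+\gamma_n+\Delta_n))$ | Upper |
| Theorem 2 | none | Replicated Leader | $\mathcal O(1+\sum\psi(t))$ | Upper |
| Theorem 3 | regular rates | any | $\Omega(T\psi(T))$ | Lower |
| Theorem 4 | $\liminf n\gamma_n\Delta_n>0$ | any | $\Omega(T)$ | Lower |

## 2. Related Work

The closest work is Ross and Bagnell (2011). Their two bounds in Table 1 are already linear when $\gamma_n=\Delta_n=1/n$, where we obtain regret $\Theta(\log T)$. Saha, Jain, and Tewari (2012) relate regret to stability and forward regret. The latter is an online quantity, so their results do not say which batch rates suffice. Abernethy et al. (2009) relate minimax regret to the curvature of the optimal risk as a function of the distribution, which is close in spirit to our growth inequality. Our telescoping step is the be-the-leader argument of Kalai and Vempala (2005).

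Stable learners are known for problems that are not online learnable. Subsampling gives replace-one stable learners at slow rates (Shalev-Shwartz et al. 2010), which already suggests that some rate condition is necessary. Dwork and Feldman (2018) and Dagan and Feldman (2020) give nearly optimal trade-offs between stability and accuracy, for thresholds and VC classes respectively. Our lower bound needs more. It must lose no logarithm, remain stable across consecutive sample sizes, and extend to the regime $n\gamma_n\Delta_n\to0$. We combine two known devices, a random acceptance level (as in Impagliazzo et al. 2022) and a perturbed leader (Kalai and Vempala 2005), and we build the perturbation into the loss.

Klochkov and Zhivotovskiy (2021) removed the $1/\sqrt n$ term from stability-based excess risk bounds under a Bernstein condition, and Kang et al. (2022) applied their method to private learning. Both use the moment inequality of Bousquet, Klochkov, and Zhivotovskiy (2020), whose logarithmic factor was removed by Nguyen-Cung and Nguyen (2026).

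## 3. Preliminaries

A problem consists of a data space $\mathcal Z$, a parameter space $\mathcal C$, and a loss $\ell:\mathcal Z\times\mathcal C\to[0,1]$. Randomized rules are included by taking distributions as parameters. For an ordered sample $S=(z_1,\dots,z_n)$, let
$$L_S(\theta)=\sum_{i=1}^n\ell(z_i,\theta),\qquad L_S^*=\inf_{\theta\in\mathcal C}L_S(\theta),\qquad R_S=\frac{L_S}n,\qquad R_S^*=\frac{L_S^*}n .$$
An algorithm $A$ maps samples to parameters. As in Ross and Bagnell (2011), a *rate* is a non-increasing sequence tending to zero.

**Definition 1 (Online stability).** $A$ is online stable at rate $\gamma_n$ if, for every $S$ of size $n-1$ and every $z$,
$$|\ell(z,A(S))-\ell(z,A(S,z))|\le\gamma_n.$$

**Definition 2 (Always approximate minimizer).** $A$ is an always approximate minimizer at rate $\Delta_n$ if $R_S(A(S))\le R_S^*+\Delta_n$ for every $S$ of size $n$.

We call an algorithm with both properties a *$(\gamma,\Delta)$-learner*. It is a *strong* one if it is also symmetric, and deleting any point from a sample of size $n$ changes its loss at every $z\in\mathcal Z$ by at most $\gamma_n$. This is the uniform stability of Bousquet and Elisseeff (2002). It implies uniform leave-one-out stability at rate $\gamma_n$ and uniform replace-one stability at rate $2\gamma_n$. Our upper bounds use the weak notion and our lower bounds use the strong one.

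An online learner chooses $\theta_t$ after seeing $S_{t-1}=(z_1,\dots,z_{t-1})$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell(z_t,\theta_t)-L^*_{S_T}.$$
A problem is *online learnable* if one learner has worst-case regret $o(T)$. We write $\mathfrak R_T(\gamma,\Delta)$ for the supremum of the minimax regret over all problems that have a $(\gamma,\Delta)$-learner.

## 4. Sharp Regret Bounds for Stable Learners

### 4.1. Stability implies growth

**Lemma 1.** Let $A$ be a $(\gamma,\Delta)$-learner. For every $S$ of size $n\ge1$, every $z$ and $\theta$, and every integer $k\ge1$,
$$\ell(z,A(S))-\ell(z,\theta)\le\frac{L_S(\theta)-L_S^*+(n+k)\Delta_{n+k}}{k}+\sum_{j=1}^k\gamma_{n+j}.\tag{1}$$
In particular,
$$\ell(z,A(S))-\ell(z,\theta)\le2\sqrt{n\gamma_n\big(R_S(\theta)-R_S^*+\Delta_n\big)}+\gamma_n+\Delta_n.\tag{2}$$

The proof, in Appendix A.1, appends $k$ copies of $z$ to the sample. Stability keeps the loss at $z$ nearly unchanged, while the optimization error is shared among the $k$ copies.

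**Remark 1.** Inequality (2) is a quadratic growth condition. Up to the error terms, a parameter that beats $A(S)$ by $d$ at even one point has empirical excess risk at least $d^2/(4n\gamma_n)$. For $\gamma_n=G^2/(\mu n)$, this is the modulus from which Kang et al. start, measured in units of loss.

**Theorem 1.** If $A$ is a $(\gamma,\Delta)$-learner, then playing $\theta_t=A(S_{t-1})$ gives
$$\mathrm{Reg}_T\le1+\sum_{n=1}^{T-1}\Big(2\sqrt{n\gamma_n\Delta_n}+\gamma_n+\Delta_n\Big).$$
Hence $A$ has no regret whenever $n\gamma_n\Delta_n\to0$.

This contains both of Ross and Bagnell's sufficient conditions for approximate minimizers. The square-root term cannot be improved.

**Proposition 1.** Let $\gamma_n=n^{-a}$ and $\Delta_n=n^{-b}$, where $0<a\le1$, $b>0$, and $1-a\le b\le1+a$. Some strong $(\gamma,\Delta)$-learner has regret at least $\frac12\sum_{n<T}\sqrt{n\gamma_n\Delta_n}$ for every $T$.

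Both statements are proved in Appendix A.2.

### 4.2. An optimal reduction

Proposition 1 concerns one particular way of using $A$. We can do better by calling it on a larger sample with the same empirical distribution. This lowers its optimization error at some cost in stability.

> **Algorithm 1: Replicated Leader**
>
> **Input:** a batch algorithm $A$ and integers $n_t\ge t$.
>
> 1. Play $\theta_1=A(\emptyset)$.
> 2. After round $t$, set $M=\lceil n_t/t\rceil$ and let $S_t^M$ be $M$ consecutive copies of $S_t$.
> 3. Play $\theta_{t+1}=A(S_t^M)$.

Define
$$\psi(t)=\min\Big\{1,\ \inf_{n\ge t}\Big(t\Delta_n+\frac{n\gamma_n}{t}\Big)\Big\}.\tag{3}$$

**Theorem 2.** Let $A$ be a $(\gamma,\Delta)$-learner, and let $n_t$ attain the infimum in (3) up to an additive $2^{-t-1}$. Then Algorithm 1 satisfies
$$\mathrm{Reg}_T\le2+2\sum_{t=1}^{T-1}\psi(t).$$

The proof is in Appendix A.3.

### 4.3. Lower bounds and the exact boundary

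The main lower bounds come from one construction.

**Lemma 2.** Let $\gamma,\Delta$ be rates, $s\in(0,1]$, and $T\in\mathbb N\cup\{\infty\}$. Suppose that for every $k\ge1$:

- **(H1)** $k\gamma_k\ge s$;
- **(H2)** if $\gamma_k<s$ and $k\gamma_k<sT$, then $k\gamma_k\Delta_k\ge s^2$.

Then some problem has a strong $(\gamma,\Delta)$-learner and minimax regret at least $sH/160$ at every finite horizon $H\le T$.

The proof is in Appendix A.4, and we sketch it here. The problem is classification by $2^T$ thresholds, each of which carries a small random price. The prices are too small to prevent an adversary from running binary search. The learner returns the *leftmost* threshold whose priced empirical risk lies within a random tolerance of the optimum. Its prediction at any point then depends on the sign of one real random variable, so stability reduces to a density bound. At small sample sizes the random tolerance supplies this bound. At large sample sizes the prices supply it, and the tolerance can be zero.

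**Theorem 3.** Suppose that $\gamma_n\ge1/n$ and that $n\gamma_n\Delta_n$ is non-increasing. For every $T$, some problem with a strong $(\gamma,\Delta)$-learner has minimax regret at least $T\psi(T)/480$.

**Theorem 4.** For arbitrary rates $\gamma,\Delta$, the following are equivalent:

1. $\liminf_n n\gamma_n\Delta_n=0$.
2. Every problem with a $(\gamma,\Delta)$-learner is online learnable.
3. Every problem with a strong $(\gamma,\Delta)$-learner is online learnable.

If they fail, a single problem with a strong $(\gamma,\Delta)$-learner has minimax regret $\Omega(T)$ at all horizons.

**Corollary 1.** Let $\gamma_n=n^{-a}$ and $\Delta_n=n^{-b}$ with $0<a\le1$ and $b>0$. For $T\ge2$, up to constants depending on $a$ and $b$,
$$\mathfrak R_T(\gamma,\Delta)\asymp\begin{cases}T,& b\le1-a,\\ T^{\frac{2(1-a)}{1-a+b}},& a<1,\ \ 1-a<b\le1+a,\\ T^{1-a},& a<1,\ \ b>1+a,\\ \log T,& a=1.\end{cases}$$

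These three results are proved in Appendix A.5.

**Remark 2.** For $a=b\in(1/2,1)$, running $A$ directly can cost $T^{3/2-a}$. Replicated Leader attains the optimal order $T^{2-2a}$.

**Remark 3.** The usual rates for regularized convex learning, $\gamma_n\asymp\Delta_n\asymp n^{-1/2}$, lie exactly on the boundary, where the implication fails. The no-regret property of follow-the-regularized-leader therefore cannot be deduced from these two rates alone.

### 4.4. Fast rates without the Bernstein condition

Lemma 1 shows that growth need not be assumed separately from stability. The same holds for the Bernstein condition in the statistical setting. Let $S\sim P^n$ with $n\ge2$, and write $R(\theta)=\mathbb E_{z\sim P}\,\ell(z,\theta)$ and $R^*=\inf_\theta R(\theta)$. All functions are assumed measurable.

**Lemma 3 (Bousquet, Klochkov, and Zhivotovskiy 2020).** Let $g_1,\dots,g_n$ be functions of independent variables $z_1,\dots,z_n$. Suppose that $\mathbb E[g_i\mid z_i]=0$, that $\mathbb E[g_i\mid (z_j)_{j\ne i}]=0$, and that changing any $z_j$ with $j\ne i$ changes $g_i$ by at most $\beta$. Then for $q\ge2$,
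$$\Big\|\sum_i g_i\Big\|_q\le K_n\,qn\beta,\qquad K_n=12\sqrt2\,\lceil\log_2n\rceil .$$

Nguyen-Cung and Nguyen (2026) show that $K_n$ can be replaced by an absolute constant.

**Theorem 5.** Suppose that replacing one sample point changes $\ell(z,A(S))$ by at most $\gamma$ for every $z$. Let $\Delta(S)=R_S(A(S))-R_S^*$. With probability at least $1-\zeta$,
$$R(A(S))-R^*\le\Delta(S)+\mathbb E\Delta(S)+3\gamma+2eK_n\gamma\max\{2,\ln(1/\zeta)\}.$$

The proof, in Appendix A.6, uses the centering of Klochkov and Zhivotovskiy (2021). The only new step is to compare $A(S)$ with the output on an independent sample, rather than with a population minimizer. The sampling term that the Bernstein condition was needed to control then cancels.

**Remark 4.** Suppose a strong learner has $\gamma_n+\Delta_n=o(n^{-1/2})$, so that its stability bound breaks the $1/\sqrt n$ barrier. By Theorem 1 it also has no regret. Thus such bounds can break the barrier only on online learnable problems.

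## 5. Conclusions

We determined when a stable approximate risk minimizer implies online learnability. The condition is $\liminf n\gamma_n\Delta_n=0$, and it is the same for online stability and for uniform stability. For polynomial rates, Replicated Leader attains the optimal worst-case regret. For irregular rates the boundary is still exact, but we do not claim that Theorem 2 gives the exact order of the regret.

## References

- Abernethy, J.; Agarwal, A.; Bartlett, P.; and Rakhlin, A. 2009. A stochastic view of optimal regret through minimax duality. *COLT*.
- Bousquet, O., and Elisseeff, A. 2002. Stability and generalization. *JMLR* 2.
- Bousquet, O.; Klochkov, Y.; and Zhivotovskiy, N. 2020. Sharper bounds for uniformly stable algorithms. *COLT*.
- Dagan, Y., and Feldman, V. 2020. PAC learning with stable and private predictions. *COLT*.
- Dwork, C., and Feldman, V. 2018. Privacy-preserving prediction. *COLT*.
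- Impagliazzo, R.; Lei, R.; Pitassi, T.; and Sorrell, J. 2022. Reproducibility in learning. *STOC*.
- Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *JCSS* 71.
- Kang, Y.; Liu, Y.; Li, J.; and Wang, W. 2022. Sharper utility bounds for differentially private models. arXiv:2204.10536.
- Klochkov, Y., and Zhivotovskiy, N. 2021. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. *NeurIPS*.
- Nguyen-Cung, T., and Nguyen, B. T. 2026. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
- Ross, S., and Bagnell, J. A. 2011. Stability conditions for online learnability. arXiv:1108.3154.
- Saha, A.; Jain, P.; and Tewari, A. 2012. The interplay between stability and regret in online learning. arXiv:1211.6158.
- Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; and Sridharan, K. 2010. Learnability, stability and uniform convergence. *JMLR* 11.

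## A. Details of Proofs

### A.1. Proof of Lemma 1

Let $S'$ be $S$ followed by $k$ copies of $z$, and let $\theta'=A(S')$. Applying Definition 1 once for each copy gives
$$\ell(z,A(S))\le\ell(z,\theta')+\sum_{j=1}^k\gamma_{n+j}.$$
Applying Definition 2 to $S'$ gives
$$L_S^*+k\ell(z,\theta')\le L_{S'}(\theta')\le L_S(\theta)+k\ell(z,\theta)+(n+k)\Delta_{n+k}.$$
Dividing by $k$ and combining the two inequalities proves (1).

The rates are non-increasing, so the right side of (1) is at most $X/k+k\gamma_n+\Delta_n$, where $X=L_S(\theta)-L_S^*+n\Delta_n$. Inequality (2) then follows from
$$\inf_{k\in\mathbb N}\big(X/k+k\gamma\big)\le2\sqrt{X\gamma}+\gamma\qquad(X,\gamma\ge0).\tag{4}$$
To check (4), take $k=\max\{1,\lceil\sqrt{X/\gamma}\,\rceil\}$, or let $k\to\infty$ if $\gamma=0$. ∎

### A.2. Proofs of Theorem 1 and Proposition 1

For any online learner, put
$$d_t=\ell(z_{t+1},\theta_{t+1})-\big(L^*_{S_{t+1}}-L^*_{S_t}\big).$$
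Then $\mathrm{Reg}_T=\sum_{t=0}^{T-1}d_t$. Also $d_t\le1$, because the loss lies in $[0,1]$.

**Theorem 1.** Apply (1) with $S=S_n$ and $z=z_{n+1}$. Since $L_S(\theta)-L_S^*\ge0$ and $k\ge1$,
$$\ell(z_{n+1},A(S_n))\le L_{S_{n+1}}(\theta)-L^*_{S_n}+\frac{n\Delta_n}{k}+k\gamma_n+\Delta_n.$$
Take the infimum over $\theta$, and then over $k$ using (4). This gives $d_n\le2\sqrt{n\gamma_n\Delta_n}+\gamma_n+\Delta_n$ for $n\ge1$. Summing proves the theorem. ∎

**Proposition 1.** Let $\mathcal Z=\mathbb N$, $\mathcal C=[0,1]^{\mathbb N}$, and $\ell(z,\theta)=\theta(z)$, so that $L_S^*=0$. Put
$$s_n=\sqrt{n\gamma_n\Delta_n}\le1,\qquad h_n(m)=(s_n-\gamma_nm)_+.$$
Set $A(\emptyset)=0$, and for $|S|=n$ set
$$A(S)(z)=\tfrac12h_n\big(\#\{i:z_i\ge z\}\big).$$

At the $j$-th largest sample point the count is at least $j$. Hence
$$L_S(A(S))\le\frac12\sum_{j\ge1}h_n(j)\le \frac{s_n^2}{4\gamma_n}\le n\Delta_n.$$

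Stability is immediate for $n=1$. For $n\ge2$, both $s_n/s_{n-1}$ and $\gamma_n/\gamma_{n-1}$ lie in $[1-1/n,1]$. Therefore
$$h_{n-1}\le h_n+\frac1n,\qquad h_n\le\Big(1-\frac1n\Big)h_{n-1}+\frac1n.$$
A deletion changes each count by at most one, so it changes each loss by at most $\frac12(\gamma_n+1/n)\le\gamma_n$.

On the sequence $z_t=t$, the loss in round $n+1$ is $s_n/2$. This proves the regret bound. ∎

### A.3. Proof of Theorem 2

Fix $t\ge1$, and write $n=n_t$ and $M=\lceil n/t\rceil$. Then $Mt\ge n$ and $M\le2n/t$. Apply (1) to the sample $S_t^M$ with $z=z_{t+1}$ and $k=M$. Since $L_{S_t^M}=ML_{S_t}$, every $\theta$ satisfies
$$\ell(z_{t+1},\theta_{t+1})\le L_{S_{t+1}}(\theta)-L^*_{S_t}+(t+1)\Delta_n+M\gamma_n.$$
Thus $d_t\le2(t\Delta_n+n\gamma_n/t)$. Together with $d_t\le1$ and the choice of $n_t$, this gives $d_t\le2\psi(t)+2^{-t}$. Summing over $t$ and adding $d_0\le1$ completes the proof. ∎

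### A.4. Proof of Lemma 2

We use the convention $1/T=0$ when $T=\infty$.

**Step 1: the problem.** For finite $T$, let $V=\{j2^{-T}:0\le j<2^T\}$. For $T=\infty$, let $V$ be the set of dyadic rationals in $[0,1)$. An example is $z=(x,y)$ with $x\in V\setminus\{0\}$ and $y\in\{0,1\}$. A threshold $v\in V$ has error
$$\mathrm{err}(z,v)=\mathbf 1\big\{\mathbf 1\{v<x\}\ne y\big\},$$
and $\mathrm{err}_S(v)$ denotes its average over $S$.

Fix a probability space carrying a uniform variable $U\in[0,1]$. For finite $T$, let it also carry standard Gumbel variables $(G_v)_{v\in V}$, with all variables independent. In Steps 1–4, $\mathbb E$ and $\mathbb P$ refer to this space. Define the prices
$$\pi(v)=\frac{\max_{w\in V}G_w-G_v}{12T}\quad(T<\infty),\qquad\pi\equiv0\quad(T=\infty).$$

For finite $T$ and $N=2^T$, we have $\mathbb E\max_vG_v\le\ln N+1$. Each $e^{-G_v}$ is exponential with mean one, so Jensen's inequality gives
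$$\mathbb E\max_v(-G_v)\le\ln\mathbb E\sum_ve^{-G_v}=\ln N.$$
Since $2\ln N+1\le3T$, it follows that
$$\mathbb E\max_v\pi(v)\le\tfrac14.\tag{5}$$

A parameter is a pair $(\xi,r)$, where $\xi$ is a $V$-valued random variable on this space and $r$ is a number with $\mathbb E\pi(\xi)\le r\le2$. Define
$$\ell_0\big(z,(\xi,r)\big)=\mathbb E\,\mathrm{err}(z,\xi)+r\in[0,3],\qquad \ell=\frac{s}{40}\,\ell_0 .$$

**Step 2: the tolerances.** Let
$$\nu_n=\sup\Big\{\frac{s}{k\gamma_k}:k\ge n,\ \gamma_k<s\Big\},\qquad\omega_n=\Big(\nu_n-\frac1T\Big)_+ .$$
The set is nonempty because $\gamma_k\to0$. By (H1), $0<\nu_n\le1$.

If $\omega_n>0$, the supremum is unchanged when restricted to indices with $k\gamma_k<sT$. For those indices, (H2) gives $s/(k\gamma_k)\le\Delta_k/s\le\Delta_n/s$. Hence in all cases
$$\omega_n\le\Delta_n/s.\tag{6}$$

The sequence $\nu_n$ is non-increasing. If $\nu_{n-1}>\nu_n$, the supremum defining $\nu_{n-1}$ is attained at $k=n-1$. In that case $\gamma_n\le\gamma_{n-1}<s$, so $\nu_n\ge s/(n\gamma_n)\ge(1-1/n)\nu_{n-1}$. Therefore
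$$|\omega_n-\omega_{n-1}|\le1/n\qquad(n\ge2).\tag{7}$$

**Step 3: the learner and its optimization error.** Let $A(\emptyset)$ be arbitrary. For $|S|=n\ge1$, put $J_S(v)=\mathrm{err}_S(v)+\pi(v)$, and define $A(S)=(\xi_S,r_S)$ by
$$\xi_S=\min\big\{v\in V:J_S(v)\le\min J_S+\omega_nU\big\},$$
$$r_S=\mathbb E\min J_S+\omega_n-\mathbb E\,\mathrm{err}_S(\xi_S).$$
These minima exist also for $T=\infty$, because $J_S$ is then a right-continuous step function with finitely many jumps, all in $V$.

From $\min J_S\le J_S(\xi_S)\le\min J_S+\omega_n$ and (5), we get
$$\mathbb E\pi(\xi_S)\le r_S\le\mathbb E\pi(\xi_S)+\omega_n\le2.$$
So $A(S)$ is a valid parameter. The rule $A$ is clearly symmetric.

Under $\ell_0$, every parameter $(\xi,r)$ has empirical risk at least $\mathbb EJ_S(\xi)\ge\mathbb E\min J_S$. The empirical risk of $A(S)$ equals $\mathbb E\min J_S+\omega_n$. By (6), its optimization error under $\ell$ is at most $s\omega_n/40\le\Delta_n$.

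**Step 4: uniform stability.** For $n=1$, all losses lie in $[0,3s/40]$, and $s\le\gamma_1$ by (H1). Now let $n\ge2$, and obtain $S'$ from $S$ by deleting one point. Then
$$\sup_v|J_S(v)-J_{S'}(v)|=\sup_v|\mathrm{err}_S(v)-\mathrm{err}_{S'}(v)|\le1/n.\tag{8}$$

Fix $x\in V\setminus\{0\}$ and define
$$Y_S=\min_{v<x}J_S(v)-\min_{v\ge x}J_S(v)-\omega_nU.$$
Because $\xi_S$ is the leftmost acceptable threshold and $\omega_nU\ge0$, we have $\xi_S<x$ if and only if $Y_S\le0$. Define $Y_{S'}$ in the same way, using $\omega_{n-1}$. By (7) and (8), $|Y_S-Y_{S'}|\le3/n$ pointwise.

We next bound the density $f$ of $Y_S$ in two ways.

- If $\omega_n>0$, conditioning on the prices gives $f\le1/\omega_n$.
- If $T<\infty$, the common term $\max_wG_w$ cancels in $Y_S$. What remains of the first minimum is
$$-\frac1{12T}\max_{v<x}\big(G_v-12T\,\mathrm{err}_S(v)\big),$$
and this is independent of the other remaining terms. A maximum of independent shifted standard Gumbel variables is a shifted standard Gumbel variable, whose density is at most $1/e$. Hence $f\le12T/e\le5T$.

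At least one case applies, since $\omega_n=\nu_n>0$ when $T=\infty$. Together they give $f\cdot(\omega_n+1/T)\le6$, and so $f\le6/\nu_n$. It follows that
$$\big|\mathbb P(\xi_S<x)-\mathbb P(\xi_{S'}<x)\big|\le\min\Big\{1,\frac{18}{n\nu_n}\Big\}\le\frac{18\gamma_n}{s}.$$
The last inequality uses $\nu_n\ge s/(n\gamma_n)$ when $\gamma_n<s$, and is trivial otherwise. Thus for every $z$,
$$\big|\mathbb E\,\mathrm{err}(z,\xi_S)-\mathbb E\,\mathrm{err}(z,\xi_{S'})\big|\le18\gamma_n/s.\tag{9}$$

By (7)–(9), the three terms defining $r_S$ change by at most $1/n$, $1/n$, and $1/n+18\gamma_n/s$. By (H1), $1/n\le\gamma_n/s$, so $|r_S-r_{S'}|\le21\gamma_n/s$. Adding (9) shows that $\ell_0$ changes by at most $39\gamma_n/s$ at every $z$. Hence $\ell$ changes by at most $\gamma_n$.

**Step 5: the regret.** Let $H\le T$ be finite, and draw $v^*$ uniformly from $\{j2^{-H}:0\le j<2^H\}$. In round $t\le H$, present
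$$x_t=2^{-(t-1)}\lfloor2^{t-1}v^*\rfloor+2^{-t},\qquad y_t=\mathbf 1\{v^*<x_t\}.$$
Given the past, $x_t$ is determined and $y_t$ is a fair bit. Since $r\ge0$, every online learner, randomized or not, has expected $\ell_0$-loss at least $1/2$ per round.

By (5), the pair $(v^*,1/4)$ is a valid parameter. Its $\ell_0$-loss is $1/4$ in every round. The expected regret under $\ell$ is therefore at least $(s/40)(H/4)=sH/160$. ∎

### A.5. Proofs of Theorems 3 and 4 and Corollary 1

**Theorem 3.** Put $s=\psi(T)/3$. This is positive, because $n\gamma_n\ge1$ gives $\psi(T)\ge1/T$. Condition (H1) is immediate.

To verify (H2), let $\gamma_k<s$ and $k\gamma_k<sT$. The index $k'=\max\{k,T\}$ also satisfies $k'\gamma_{k'}<sT$. Some $n>k'$ has $n\gamma_n\ge sT$, since otherwise letting $n\to\infty$ in (3) would give $\psi(T)\le s$. For the first such $n$,
$$n\gamma_n\le2(n-1)\gamma_{n-1}<2sT.$$
By (3), $T\Delta_n\ge3s-n\gamma_n/T\ge s$. Monotonicity of the product now gives
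$$k\gamma_k\Delta_k\ge n\gamma_n\Delta_n\ge sT\cdot\frac sT=s^2.$$
Lemma 2 with $H=T$ completes the proof. ∎

**Theorem 4.** Statement 2 clearly implies statement 3.

Suppose statement 1 fails. By monotonicity all $\gamma_n$ and $\Delta_n$ are then positive, so $c=\inf_nn\gamma_n\Delta_n>0$. Take $s=\min\{1,\sqrt c,c/\Delta_1\}$. Then $k\gamma_k\ge c/\Delta_1\ge s$ and $k\gamma_k\Delta_k\ge s^2$ for all $k$. Lemma 2 with $T=\infty$ gives a single problem with linear regret, so statement 3 fails.

Now suppose statement 1 holds, and fix $\epsilon\in(0,1)$. Choose $n$ with $\gamma_n\le\epsilon$ and $(1+n\gamma_n)\Delta_n\le\epsilon^3$. Put $T=\lceil(1+n\gamma_n)/\epsilon^2\rceil$. Using the index $\max\{n,t\}$ in (3), we obtain
$$\psi(t)\le t\Delta_n+\frac{n\gamma_n}{t}+\gamma_n\le4\epsilon\qquad(\epsilon T\le t\le T).$$
For smaller $t$ we use $\psi(t)\le1$. Theorem 2 then gives $\mathrm{Reg}_T\le2+10\epsilon T\le12\epsilon T$.

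Hence there are horizons $T_j$ at which Algorithm 1 has regret at most $T_j/j$. To obtain a single no-regret learner, proceed in phases. In phase $j$, restart the algorithm on blocks of length $T_j$. Run at least one block, and continue until the total elapsed time is at least $jT_{j+1}$.

Since $L^*$ is superadditive under concatenation, the total regret is at most the sum of the block regrets. The completed blocks contribute $o(t)$ by time $t$, because their per-round bounds tend to zero. During phase $j+1$, the unfinished block contributes at most $T_{j+1}\le t/j$. This proves statement 2. ∎

**Corollary 1.** If $a+b\le1$, apply Theorem 4.

Next let $a+b>1$ and $a<1$. In $t^2n^{-b}+n^{1-a}$, the first term decreases with $n$ and the second increases. They balance at $n=t^{2/(1-a+b)}$. Under the constraint $n\ge t$ this gives
$$t\psi(t)\asymp t^{\rho},\qquad\rho=\max\Big\{1-a,\ \frac{2(1-a)}{1-a+b}\Big\}\in(0,1).$$
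Theorems 2 and 3 give matching bounds of order $T^\rho$.

If $a=1$, then $\psi(t)=1/t$, and Theorem 2 gives $\mathcal O(\log T)$. The matching lower bound is classical. Take $\ell(z,\theta)=(z-\theta)^2/2$ on $[0,1]$. The sample mean is an exact minimizer and is uniformly stable at rate $1/n$. Draw $p$ uniformly from $[0,1]$, and then draw i.i.d. Bernoulli($p$) examples. Comparing with the parameter $p$, every learner has expected regret at least
$$\frac12\sum_{t=1}^T\mathbb E\,\mathrm{Var}(p\mid S_{t-1})=\sum_{t=1}^T\frac1{12(t+1)}.$$
This is of order $\log T$. ∎

### A.6. Proof of Theorem 5

Write $a_S(z)=\ell(z,A(S))$ and $\bar a(z)=\mathbb E_Sa_S(z)$. Let $P_n$ be the empirical measure of $S$. Then
$$R(A(S))-R^*=(P-P_n)(a_S-\bar a)+P_n(a_S-\bar a)+(P\bar a-R^*).\tag{10}$$

The function $\bar a$ is an average of loss functions, so $P_n\bar a\ge R_S^*$. The second term of (10) is therefore at most $\Delta(S)$.

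Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. By stability,
$$P\bar a=\frac1n\sum_i\mathbb Ea_{S^{(i)}}(z_i)\le\mathbb EP_na_S+\gamma.$$
Since $\mathbb ER_S^*\le R^*$, the third term of (10) is at most $\mathbb E\Delta(S)+\gamma$.

For the first term, define
$$g_i=\mathbb E_{z_i'}\big[Pa_{S^{(i)}}-a_{S^{(i)}}(z_i)\big]-\big(P\bar a-\bar a(z_i)\big).$$
The sample $S^{(i)}$ has law $P^n$ and is independent of $z_i$, so both conditional means in Lemma 3 vanish. Stability gives $\beta=2\gamma$, and it also gives
$$(P-P_n)(a_S-\bar a)\le2\gamma+\frac1n\sum_ig_i.$$
Take $q=\max\{2,\ln(1/\zeta)\}$. By Lemma 3 and Markov's inequality, $\frac1n\sum_ig_i\le2eK_nq\gamma$ with probability at least $1-\zeta$. Adding the three bounds in (10) proves the theorem. ∎
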